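\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\q}{\boldsymbol{q}}
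\newcommand{\qh}{\hat{\boldsymbol{q}}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sync}{sync}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\polylog}{polylog}

\title{Logarithmic Gradient Complexity of Local Minimization\\ in Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based Ising solvers aim at one-flip local minima, and their progress is measured by the fraction of spins that still disagree with their local field. We determine, up to a doubly logarithmic factor, how many gradient evaluations it takes to make this fraction small on the Sherrington--Kirkpatrick spin glass. We construct a solver that leaves a fraction $u$ of unstable spins after $O(\log(1/u))$ matrix--vector products. This holds for every $u$ down to $\polylog(n)/n$, at an energy arbitrarily close to the ground state. Earlier guarantees were polynomial in the accuracy. In particular, $O(\log n)$ products stabilize all but $\polylog(n)$ of the $n$ spins. They also give an exact local minimum of any attractor relaxation of strength at least $\polylog(n)/\sqrt n$. Conversely, every solver needs $\Omega(\log(1/u)/\log\log(1/u))$ rounds, even with unlimited computation and $\sqrt n$ products per round.
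\end{abstract}

\section{Introduction}

Many combinatorial problems, including MAX-CUT and number partitioning, amount to minimizing an Ising energy $\cE(\s)=-\frac12\s^\top\J\s$ over $\s\in\{-1,1\}^n$. Large instances are often handled by relaxing the spins to real variables and running a first-order optimizer, whose cost is dominated by products with $\J$. Banerjee, Mahapatra and Chaudhury~\cite{BMC} showed that the relaxation can be chosen so that its local minima are precisely the one-flip local minima of $\cE$. They track the \emph{synchronization score}, the fraction of spins that agree with their local field, and report scores at or near $1$ on spin glasses. Their theorem says where a solver can stop, but not how many gradient evaluations it takes to get there. We study this question on the Sherrington--Kirkpatrick (SK) model, the first of their benchmarks.

\medskip\noindent\textbf{Related Work.}
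Finding a one-flip local minimum is PLS-complete in the worst case~\cite{SY}. With dense random couplings, single-spin flips terminate after polynomially many steps~\cite{ABPW}. For the related friendly bisection problem on random graphs, a swapping procedure satisfies all but $o(n)$ vertices~\cite{FKNSS}. The standard bound for projected gradient descent is $O(\theta^{-2})$ steps for a root-mean-square stationarity residual $\theta$. Near-ground states of the SK model can be found by incremental approximate message passing (IAMP)~\cite{Mon,EMS} or by Hessian ascent~\cite{JSS}. The fastest such method, due to Herman, Chakrabarti, Kim and Ozgul~\cite{HCKO}, reaches energy accuracy $\varepsilon$ with $O(1/\varepsilon)$ products. To our knowledge, no earlier guarantee for local optimality in this model has a better than polynomial dependence on the accuracy.

There is a reason to expect slow convergence. Local minima whose fields are bounded away from zero exist~\cite{MSS,DGZ}, but Huang and Sellke~\cite{HS} proved that Lipschitz and low-degree algorithms cannot find them. The reachable states are believed to be marginally stable, so that repairing one spin triggers avalanches of all sizes~\cite{MW}. Linear convergence therefore cannot be obtained in the usual way, by entering a well and contracting inside it.

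Our proofs use several earlier ideas. The Parisi diffusion as a guide for an algorithm comes from IAMP. Its full-support property was proved in the recent preprints~\cite{Chen,OAI}, following~\cite{Lop}. Gaussian conditioning on adaptive queries goes back to~\cite{Bol} and was used for query lower bounds in~\cite{SER}. We use the exact form due to Reeves~\cite{Ree}, and we fill in Brownian paths between queries as in~\cite{HCKO}.

\medskip\noindent\textbf{Our Work.}
We show that exponential convergence is nevertheless possible, and that little more can be achieved.
\begin{itemize}
\item \textbf{Admissible policies:} We reduce the design of a solver to a problem about a single spin, constrained by a family of $2\times2$ matrix inequalities. The Parisi diffusion meets their continuous-time form with equality. Our main construction perturbs it so that they hold strictly at every scale, while the spin still agrees with its field.
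\item \textbf{Exponential synchronization theorem:} $O(\varepsilon^{-1}\log(1/u))$ products give a score of at least $1-u$ and an energy within $\varepsilon n$ of the ground state, for all $\polylog(n)/n\le u\le\varepsilon$ (Theorem~\ref{thm:upper}).
\item \textbf{A lower bound for all solvers:} After $k$ rounds, a fraction $\exp(-O(k\log k))$ of the spins is still unstable (Theorem~\ref{thm:lower}). Hence a one-flip local minimum requires $\Omega(\log n/\log\log n)$ rounds.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Notations:}
Vectors in $\R^n$ are bold, and scalar functions and products act on them entrywise. We write $\avg(\x)=\frac1n\sum_ix_i$, $\ip{\x}{\x'}=\frac1n\x^\top\x'$ and $\|\x\|^2=\ip{\x}{\x}$. The unnormalized Euclidean norm is $|\cdot|$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. The standard Gaussian density and upper tail are $\phi$ and $\Psi$. The letters $c,C$ denote positive absolute constants that may change between lines. ``With high probability'' (w.h.p.) refers to $n\to\infty$.

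\medskip\noindent\textbf{Spin-Glass Model:}
The matrix $\J$ is symmetric, with independent entries $J_{ij}\sim\mathcal N(0,1/n)$ for $i<j$ and $J_{ii}\sim\mathcal N(0,2/n)$. This is the Gaussian orthogonal ensemble (GOE). The ground-state energy is $-(\mathsf P_*+o(1))n$, where $\mathsf P_*$ is the Parisi constant~\cite{AC}. Spin $i$ is \emph{unstable} if $s_i(\J\s)_i<0$, and $\sync(\s)$ is the fraction of spins that are not unstable. Flipping spin $i$ changes the energy by $2s_i(\J\s)_i-2J_{ii}$. The diagonal entries are $O(\sqrt{\log n/n})$ w.h.p., which is below every tolerance in this paper.

\medskip\noindent\textbf{Relaxations and Solvers:}
After rescaling, the relaxation of~\cite{BMC} minimizes $\cH(\x)=\cE(\x)+\sum_if(x_i)$ over $[-1,1]^n$, where the attractor $f$ is smooth and even. We call $\theta=-f'(1)>0$ its \emph{strength}. At a corner, $s_i\partial_i\cH(\s)=-s_i(\J\s)_i-\theta$. Therefore
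\begin{equation}\label{eq:corner}
\min_is_i(\J\s)_i>-\theta\ \Longrightarrow\ \s\text{ is a local minimum of }\cH\ \Longrightarrow\ \min_is_i(\J\s)_i\ge-\theta .
\end{equation}
A \emph{solver} accesses $\J$ only through queries $\x\mapsto\J\x$, and returns a spin vector. Queries are grouped into rounds. The queries of a round, and the output, are arbitrary measurable functions of earlier rounds and of internal randomness. One query is equivalent to one evaluation of $\nabla\cH$. The model thus covers gradient descent and ADAM with any attractor, simulated bifurcation, and message passing.

\medskip\noindent\textbf{Parisi Diffusion:}
Let $\gamma:[0,1)\to[0,\infty)$ be the nondecreasing, integrable minimizer of the zero-temperature Parisi functional~\cite{AC}. Let $\Phi$ solve
\[
\Phi_t+\tfrac12\big(\Phi_{yy}+\gamma(t)\Phi_y^2\big)=0,\qquad\Phi(1,y)=|y|,
\]
and put $m=\Phi_y$. For a Brownian motion $B^0$, define
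\[
dY_t=\gamma(t)m(t,Y_t)\,dt+dB^0_t,\quad Y_0=0,\qquad m_t=m(t,Y_t),\quad\sigma_t=\Phi_{yy}(t,Y_t).
\]
Then $dm_t=\sigma_t\,dB^0_t$. Throughout, $\tau=1-t$ and $\rho(t)=\int_t^1\gamma$. We use the following known facts.
\begin{itemize}
\item[(P1)] For $t<1$, $\Phi(t,\cdot)$ is even, $\Phi_{yy}>0$ and $m(t,\pm\infty)=\pm1$. The spatial derivatives of $m$ are bounded and continuous on $[0,T]\times\R$ for each $T<1$ \cite[Lemmas 3.1 and 3.3]{Chen}.
\item[(P2)] $\gamma$ is $C^1$ on $[0,1)$, and $\E m_t^2=t$ for all $t<1$ \cite[Theorem 1.3 and Proposition 3.2]{Chen}.
\item[(P3)] For $0<t<1$, $Y_t$ has a smooth density $p_t$, and $p_te^{-\gamma(t)\Phi(t,\cdot)}$ is even and log-concave \cite[Lemma 3.1 and Proposition 3.7]{Chen}.
\item[(P4)] Given (P2), $\E[B^0_1\sign(Y_1)]=\mathsf P_*$ (\cite{EMS}; see \cite[(4.4)]{HCKO}).
\end{itemize}

\section{Exponentially Fast Synchronization}

We first express the local fields of a solver through independent Gaussians. We then solve the resulting scalar problem, turn the solution into an algorithm, and state the complexity bounds. Proofs are in Appendix~\ref{sec:proofs}.

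\subsection{Scalar Reformulation}

\begin{lemma}[cf.~\cite{Bol,Ree}]\label{lem:gauss}
Let $\qh_1,\qh_2,\dots$ be adaptive orthonormal queries, and let $P_j$ project onto the span of the first $j$. With fresh standard Gaussian vectors $\g'_j$, set
\[
\g_j=P_j^\perp\J\qh_j+P_j\g_j',\qquad\vartheta_j=\ip{\qh_j}{\J\qh_j}.
\]
Given the past, $\g_j\sim\mathcal N(0,\mathbf I)$ and $\vartheta_j\sim\mathcal N(0,2/n)$ are independent. If $\s=\sum_j\hat a_j\qh_j$, then
\begin{equation}\label{eq:field}
\J\s=\sum_j\hat a_j\g_j+\sum_l\hat b_l\qh_l,\qquad
\hat b_l=\ip{\g_l}{P_l^\perp\s}+\hat a_l\vartheta_l-\sum_{j\ge l}\hat a_j\ip{\g_j}{\qh_l}.
\end{equation}
\end{lemma}

The field is thus a Gaussian noise plus a reaction term. We will prescribe the spin $s$ and the reaction $z$ as functions of the noise, and afterwards find queries that produce both.

\subsection{Admissible Policies}

A \emph{policy} is a pair $X=(s,z)^\top\in\{-1,1\}\times\R$ that is a function of a Brownian motion $B$ on $[0,1]$ and an independent seed. Its \emph{field} is $h=B_1+z$. Let $\cF_t$ be generated by the seed and by $B$ up to time $t$, and put $M_t=\E[s\mid\cF_t]$ and $Z_t=\E[z\mid\cF_t]$. For a step parameter $\eta$, set $\tau_j=(1-\eta)^j$, $t_j=1-\tau_j$, $X_j=(M_{t_j},Z_{t_j})^\top$, and
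\[
a_j=\sqrt{t_j-t_{j-1}},\qquad g_j=\frac{B_{t_j}-B_{t_{j-1}}}{a_j},\qquad b_j=\E[sg_j],\qquad v_j=(a_j,b_j)^\top .
\]

\begin{definition}[Admissible Policies]
A policy is \emph{admissible} with parameters $(\varepsilon,L,\eta)$ if
\begin{align}
&\textstyle\E XX^\top=\sum_{j\ge1}v_jv_j^\top,\tag{Balance}\\
&\textstyle S_j:=\sum_{i>j}v_iv_i^\top-\E(X-X_{j-1})(X-X_{j-1})^\top\succeq c\varepsilon\Diag(\tau_j,\tau_j^2)\quad(j\ge1),\tag{Slack}\\
&\textstyle\sum_{i>j}b_i^2\le C\tau_j^2,\quad\|z-Z_{t_j}\|_{\psi_1}\le C\sqrt{\tau_j}\quad(j\ge0),\qquad|Z_0|\le L,\tag{Regularity}\\
&\Pb(sh\le r)\le Cr^2+e^{-L^2/4}\quad(0\le r\le1),\qquad\E[sh]\ge2\mathsf P_*-C\varepsilon.\tag{Stability}
\end{align}
\end{definition}

\begin{remark}
The Parisi policy $s=\sign(Y_1)$, $z=Y_1-B^0_1$ has $sh=|Y_1|\ge0$. But its slack is exactly zero in continuous time, so it fails (Slack) on every grid. With slack of fixed relative size, each query can use up a fixed fraction of the remaining time.
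\end{remark}

The construction needs the scale of the Parisi diffusion near $t=1$. Related endpoint estimates appear in~\cite{Chen,HCKO}.

\begin{lemma}\label{lem:parisi}
For $0\le t<1$ we have $\E\sigma_t^2=1$, $\E\sigma_t=\rho(t)$, $\E[\sigma_t(1-m_t^2)]\ge\rho(t)/2$, and
\[
c\sqrt\tau\le\rho(t)\le2\sqrt\tau,\qquad\gamma(t)\le2/\sqrt\tau,\qquad\Phi_{yy}(t,\cdot)\le C/\sqrt\tau .
\]
Moreover, $\Pb(|Y_1|\le r)\le Cr^2$ for all $r\ge0$.
\end{lemma}

The main tool is a family of corrections to $z$ that cannot change the sign of the field.

\begin{definition}[Safe Corrections]
A bounded functional $W$ of the path $Y$ is \emph{safe} if there is a constant $K$ with the following properties. First, $|W|\le K|Y_1|$. Second, for each $t<1$ some functional $W^t$ of the path up to time $t$ satisfies $\|W-W^t\|_2\le K\tau$ and $\|W-W^t\|_{\psi_1}\le K\sqrt\tau$.
\end{definition}

Call a continuous function $\varphi$ on $[0,1]$ \emph{regular} if $\varphi(1)=0$ and $|\varphi(t)-\varphi(t')|=O(\tau\sqrt{t'-t})$ for $\frac12\le t\le t'\le1$.

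\begin{lemma}\label{lem:safe}
For every regular $\varphi$ and every $\delta>0$ there is a safe $W$ such that
\[
\big|\E[(\sign(Y_1)-m_t)W]-\varphi(t)\big|\le\delta\tau^{3/2}\qquad(0\le t<1).
\]
\end{lemma}

\begin{proposition}\label{prop:policy}
There are absolute constants $\varepsilon_0,c_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all $L\ge L_0(\varepsilon)$, an admissible policy exists with $\eta=c_0\varepsilon$.
\end{proposition}

\begin{remark}
In a suitable basis the slack has diagonal entries $A,V$ and off-diagonal entry $-U$. A small outward push on $Y$ makes $A$ of order $\varepsilon\tau$. A safe correction $\varepsilon W$ then sets $U$ to almost any function of order $\varepsilon\tau^{3/2}$, at a cost of order $\varepsilon^2\tau^2$. Up to such costs, $V(t)=2\int_t^1\gamma U$. Thus $V$ is \emph{linear} in $U$, and $U^2<AV$ holds when $U$ is positive and small enough.
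\end{remark}

\subsection{Optimization Algorithm}

Fix an admissible policy and independent fair signs $\xi_1,\xi_2,\dots$. Define scalar query variables by
\begin{equation}\label{eq:q}
q_j=v_j^\top\Sigma_j^{-1}\Big(X_{j-1}-\sum_{i<j}v_iq_i\Big)+\big(1-v_j^\top\Sigma_j^{-1}v_j\big)^{1/2}\xi_j,\qquad\Sigma_j=S_j+v_jv_j^\top.
\end{equation}
The variable $q_j$ depends on $B$ only up to time $t_{j-1}$.

\begin{lemma}\label{lem:queries}
The $q_j$ are orthonormal in $L^2$. The remainder $(e_j,e_j')^\top=X-\sum_{i\le j}v_iq_i$ is orthogonal to $q_1,\dots,q_j$, with $\E e_j^2=\tau_j$ and $\E e_j'^2\le C\tau_j^2$. Moreover,
\[
\|q_j\|_{\psi_1}\le C_\varepsilon L/\sqrt{\tau_j},\qquad\|e_j\|_{\psi_1}\le C_\varepsilon L,\qquad\|e_j'\|_{\psi_1}\le C_\varepsilon L\sqrt{\tau_j}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Synchronization on a geometric grid}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Query access to $\J$, an admissible policy with $L=\log n$, number of queries $k$
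\STATE Give each coordinate its own seed and its own signs $\xi_1,\dots,\xi_k$.
\FOR{$j=1$ to $k$}
\STATE Evaluate \eqref{eq:q} in each coordinate to obtain $\q_j$.
\STATE Orthonormalize $\q_j$ against earlier queries to obtain $\qh_j$ (arbitrarily, if it lies in their span).
\STATE Query $\J\qh_j$ and form $\g_j$ as in Lemma~\ref{lem:gauss}.
\STATE Extend the path $B$ of coordinate $i$ to time $t_j$, with increment $a_j(\g_j)_i$ and a fresh Brownian bridge.
\ENDFOR
\STATE Complete each path on $[t_k,1]$ with fresh randomness.
\STATE \textbf{return} the vector $\s$ of the spins that the policy assigns to these paths.
\end{algorithmic}
\end{algorithm}

Write $x\prec y$ if $|x|\le(\log n)^Cy$ with probability at least $1-n^{-10}$ for all $n\ge n_0(\varepsilon)$.

\begin{proposition}\label{prop:finite}
Suppose $n\tau_k\ge(\log n)^{C_0}$ for a large absolute constant $C_0$. There are vectors $\h,\h'$ such that, for the output $\s$ of Algorithm~\ref{alg}, the triples $(s_i,h_i,h_i')$ are i.i.d., $(s_i,h_i)$ has the law of $(s,h)$, and
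\[
\|\J\s-\h'\|_\infty\prec n^{-1/2},\qquad\|\h-\h'\|_\infty\prec\sqrt{\tau_k},\qquad\E(h_i-h_i')^2\le C\tau_k .
\]
\end{proposition}

\subsection{Complexity Analysis}

Propositions~\ref{prop:policy} and~\ref{prop:finite} give the \emph{exponential synchronization theorem}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Fix $0<\varepsilon\le\frac12$, and let $u=u_n$ satisfy $(\log n)^C/n\le u\le\varepsilon$. There is a solver with at most $C\varepsilon^{-1}\log(1/u)$ queries whose output satisfies, w.h.p.,
\[
\sync(\s)\ge1-u,\qquad\min_is_i(\J\s)_i\ge-(\log n)^C\sqrt u,\qquad\cE(\s)\le-(\mathsf P_*-\varepsilon)n .
\]
\end{theorem}

\begin{remark}
At the smallest $u$, the solver makes $O(\log n)$ queries and leaves $\polylog(n)$ unstable spins. Each violation is at most $\polylog(n)$ times the size of a single coupling. The theorem also holds when $J_{ii}=0$, because the solver can add its own random diagonal, and this moves each field by $\prec n^{-1/2}$.
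\end{remark}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_*$ with the following property. Let $k=k_n\ge2$, and suppose $u:=\exp(-C_*k\log k)\ge n^{-1/20}$. For every solver with $k$ rounds of at most $\sqrt n$ queries each, w.h.p.\ more than $un$ spins of the output satisfy $s_i(\J\s)_i<-u$.
\end{theorem}

The next statement follows from the two theorems and \eqref{eq:corner}.

\begin{corollary}
Let the attractor strength satisfy $(\log n)^C/\sqrt n\le\theta\le c$. A corner that is an exact local minimum of $\cH$ can be found w.h.p.\ with $O(\log(1/\theta)+\log\log n)$ queries. With at most $\sqrt n$ queries per round, finding such a corner requires $\Omega(\log(1/\theta)/\log\log(1/\theta))$ rounds, and finding a one-flip local minimum requires $\Omega(\log n/\log\log n)$ rounds.
\end{corollary}

\section{Discussion}

\paragraph{Marginal Stability.}
Algorithm~\ref{alg} never looks for a well, so it is consistent with~\cite{HS}. After $j$ queries, a fraction of order $\tau_j$ of the spins is undecided, and the fields have yet to move by about $\sqrt{\tau_j}$. This is the marginal scaling. The solver gives up $\varepsilon n$ of energy, and in return it passes from each such scale to the next in $O(1/\varepsilon)$ queries.

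\paragraph{Limitations.}
Theorem~\ref{thm:upper} stops at $\polylog(n)$ unstable spins and does not reach $\sync=1$. For the same reason it does not cover the much weaker attractors for which~\cite{BMC} proves exact landscape equivalence. We count products with $\J$. The coordinatewise maps of the solver do not depend on $\J$, and we do not bound the cost of evaluating them numerically. The upper bound uses the full-support theorem through (P2). The lower bound uses nothing from Parisi theory.

\paragraph{Future Directions.}
It remains open whether $\polylog(n)$ products can stabilize the last few spins, and whether the factor $\log k$ in Theorem~\ref{thm:lower} can be removed. It would also be useful to know whether a standard optimizer with a well-chosen attractor schedule attains the exponential rate.

\section{Conclusion}

On the SK model, the smallest fraction of unstable spins attainable with $k$ gradient evaluations lies between $e^{-Ck\log k}$ and $Ce^{-ck}$, until finite-size effects intervene. Approximate local optimality therefore has logarithmic gradient complexity, even at energies arbitrarily close to the ground state.

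\begin{thebibliography}{99}\small
\bibitem{ABPW} O. Angel, S. Bubeck, Y. Peres and F. Wei. Local max-cut in smoothed polynomial time. \emph{STOC}, 2017.
\bibitem{AC} A. Auffinger and W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. \emph{Ann. Probab.}, 2017.
\bibitem{BMC} D. Banerjee, S. Mahapatra and K. N. Chaudhury. Local-minima-preserving continuous relaxation of Ising problems. arXiv:2606.30333, 2026.
\bibitem{Bis} J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. \emph{Z. Wahrsch. Verw. Gebiete}, 1981.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{Chen} H.-B. Chen. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032, 2026.
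\bibitem{DGZ} Y. Dandi, D. Gamarnik and L. Zdeborov\'a. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591, 2023.
\bibitem{EMS} A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 2021.
\bibitem{FKNSS} A. Ferber, M. Kwan, B. Narayanan, A. Sah and M. Sawhney. Friendly bisections of random graphs. arXiv:2105.13337, 2021.
\bibitem{HCKO} D. Herman, S. Chakrabarti, J. L. Kim and G. Ozgul. A fully polynomial approximation algorithm for the Sherrington--Kirkpatrick model. arXiv:2611.05446, 2026.
\bibitem{HS} B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.
\bibitem{JSS} D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington--Kirkpatrick model. arXiv:2408.02360, 2024.
\bibitem{Lop} P. Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756, 2026.
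\bibitem{MSS} D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. arXiv:2305.03543, 2023.
\bibitem{Mon} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
\bibitem{MW} M. M\"uller and M. Wyart. Marginal stability in structural, spin, and electron glasses. \emph{Annu. Rev. Condens. Matter Phys.}, 2015.
\bibitem{OAI} OpenAI. Full support of the zero-temperature Sherrington--Kirkpatrick order parameter. Preprint, github.com/openai/math, 2026.
\bibitem{Ree} G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.
\bibitem{SY} A. Sch\"affer and M. Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.}, 1991.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
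\end{thebibliography}

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

Sections~\ref{sec:pparisi}--\ref{sec:ppolicy} construct the policy. Sections~\ref{sec:pqueries}--\ref{sec:pupper} analyze the algorithm. The lower bound in Section~\ref{sec:plower} uses only Lemma~\ref{lem:gauss}.

\subsection{Proof of Lemma~\ref{lem:gauss}}

By rotation invariance and induction, given the first $j-1$ responses, the compression of $\J$ to the range of $P_{j-1}^\perp$ is a GOE matrix with the same entry variances. Hence $P_j^\perp\J\qh_j$ is a standard Gaussian vector on the range of $P_j^\perp$, and it is independent of $\vartheta_j\sim\mathcal N(0,2/n)$. For $l<j$, symmetry gives $\ip{\qh_l}{\J\qh_j}=\ip{\g_l}{\qh_j}$. Thus
\[
\J\qh_j=\g_j-P_j\g_j+\vartheta_j\qh_j+\sum_{l<j}\ip{\g_l}{\qh_j}\qh_l .
\]
Multiplying by $\hat a_j$ and summing gives \eqref{eq:field}. \qed

\subsection{Proof of Lemma~\ref{lem:parisi}}\label{sec:pparisi}

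Here and in Section~\ref{sec:psafe}, $s=\sign(Y_1)$ and $\cF_t$ is the filtration of $Y$. The drift of $Y$ is odd and points away from zero. Symmetry, the martingale property of $m_t$, and the comparison theorem for one-dimensional diffusions give three facts.
\begin{itemize}
\item[(D1)] $m(t,y)=\E[s\mid Y_t=y]=\sign(y)\,\Pb(Y\text{ avoids }0\text{ on }[t,1]\mid Y_t=y)$.
\item[(D2)] The transition operators preserve the class of even functions that are nondecreasing in $|y|$.
\item[(D3)] Given $\cF_t$, the probability that $|Y|$ falls to $|Y_t|-d$ during $[t,1]$ is at most $2\Psi(d/\sqrt\tau)$.
\end{itemize}

Differentiating (P2) gives $\E\sigma_t^2=1$. By It\^o's formula and the PDE,
\begin{equation}\label{eq:dsigma}
d\sigma_t=-\gamma\sigma_t^2\,dt+\Phi_{yyy}\,dB^0_t .
\end{equation}
So $\E\sigma_t-\rho(t)$ is constant. Since $\E|s-m_t|=\E(1-m_t^2)=\tau$, H\"older's inequality gives
\[
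\int_t^1\E\sigma_r\,dr=\E[(s-m_t)(B^0_1-B^0_t)]=O(\tau^{5/4}).
\]
The constant is therefore zero.

By \eqref{eq:dsigma}, the process $\sigma_t-\gamma(t)(1-m_t^2)$ has drift $-\gamma'(t)(1-m_t^2)\le0$. Its $L^1$ norm is at most $\rho+\gamma\tau\le2\rho$, which tends to zero as $t\to1$. A supermartingale that tends to zero in $L^1$ is nonnegative, so $\sigma_t\ge\gamma(t)(1-m_t^2)$.

By (P3), $p_t'\le\gamma mp_t$ on $(0,\infty)$. Integrating by parts against the odd function $m(1-m^2)$ gives
\[
\E[\sigma_t(1-3m_t^2)]\ge-\gamma\,\E[m_t^2(1-m_t^2)]\ge-\E[\sigma_tm_t^2].
\]
Hence $\E[\sigma_t(1-m_t^2)]\ge\rho/2$; at $t=0$ this is trivial. By Cauchy--Schwarz the left side is at most $\sqrt\tau$. Thus $\rho\le2\sqrt\tau$ and $\gamma\le\rho/\tau\le2/\sqrt\tau$.

The function $m$ is bounded by $1$ and solves the backward heat equation with drift $\gamma m$. This drift is $O(\tau^{-1/2})$ on $[t,t+\tau/2]$. After parabolic rescaling, the interior gradient estimate gives $\Phi_{yy}\le C/\sqrt\tau$. Then $1=\E\sigma_t^2\le C\rho/\sqrt\tau$, which is the lower bound on $\rho$.

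Finally, let $0<r<1$ and take $\tau=r^2$. The drift moves $Y$ by at most $2r$ on $[t,1]$, so $1-m(t,y)^2\ge c$ for $|y|\le r$. Hence $\Pb(|Y_t|\le r)\le Cr^2$. Since $p_t'\le(2/r)p_t$ on $(0,\infty)$, we get $\Pb(ir\le|Y_t|\le(i+1)r)\le Ce^{2i}r^2$. By (D3),
\[
\Pb(|Y_1|\le r)\le Cr^2\sum_{i\ge0}e^{2i}\Psi(i-1)\le Cr^2.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:safe}}\label{sec:psafe}

In this proof, $K$ denotes constants that may depend on $\varphi$ and $\delta$. Put $T_j=1-2^{-j}$.

\medskip\noindent\textbf{Step 1: Cutoffs.}
For $j\ge0$, let $\Gamma_j$ be the indicator of the event
\[
|Y_r|\ge2^{-j/2}\big(1+(2^j(1-r))^{1/4}\big)\quad\text{for all }r\in[T_{j+1},1].
\]
Let $\Gamma_j^t$ be the same indicator with $r\in[T_{j+1},t]$. Clearly $\Gamma_j=1$ implies $|Y_1|\ge2^{-j/2}$.

The function $\bar\Gamma_j(y)=\E[\Gamma_j\mid Y_{T_j}=y]$ is at least $c$. Indeed, the drift contributes at most $2\cdot2^{-j/2}$ after time $T_j$. So it suffices that $\sign(y)(B^0_r-B^0_{T_j})\ge4\cdot2^{-j/2}$ on $[T_{j+1},1]$, where $\sign(0)=1$. The probability of this event does not depend on $j$.

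Let $t\ge T_{j+2}$ and $x_j=(2^j\tau)^{-1/2}$. If $\Gamma_j\ne\Gamma_j^t$, then $|Y|$ is above the barrier at time $1-2\tau$ and below it at some time after $t$. It has then fallen by at least $c\sqrt{\tau x_j}$. By (D3),
\begin{equation}\label{eq:cut}
\Pb(\Gamma_j\ne\Gamma_j^t\mid\cF_{T_j})\le2e^{-cx_j}.
\end{equation}
On $\{\Gamma_0=1\}$ we have $s=\sign(Y_{1/2})$. So $W_0:=s\Gamma_0$ is safe, with an absolute constant.

\medskip\noindent\textbf{Step 2: Reduction to one time window.}
The function $\varphi_0(t)=\E[(s-m_t)W_0]$ is regular, because $\varphi_0(t)-\varphi_0(t')=\E[(m_{t'}-m_t)(W_0-W_0^t)]$. Also $\varphi_0(0)=\E\Gamma_0>0$. After subtracting a multiple of $\varphi_0$, we may assume $\varphi(0)=0$.

Next, replace $\varphi$ by its linear interpolant on a sufficiently fine grid that is geometric in $\tau$. This costs at most $\frac\delta2\tau^{3/2}$, and ensures $|\varphi'|\le K\sqrt\tau$. A piecewise linear partition of unity now gives $\varphi=\sum_{j\ge1}\varphi_j$. Here $\varphi_j$ is Lipschitz, vanishes outside the window $(T_{j-1},T_{j+1})$, and has $|\varphi_j'|\le K2^{-j/2}$.

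\medskip\noindent\textbf{Step 3: An exact solution in each window.}
Put $\omega_j=1-m_{T_{j-1}}^2$, so that $\E\omega_j^2\le\E\omega_j=2^{1-j}$. On the window, let $w_j(t)=\E[\omega_j\sigma_t]$. Lemma~\ref{lem:parisi} and \eqref{eq:dsigma} give $w_j(T_{j-1})\ge c2^{-j/2}$ and $|w_j'|\le C2^jw_j$. Hence $w_j\ge c2^{-j/2}$ on the window. The function $\chi_j=\varphi_j/w_j$, extended by zero, satisfies $|\chi_j|\le K2^{-j}$ and $|\chi_j'|\le K$. Define
\[
I_j=\int_{T_{j-1}}^{T_{j+1}}(\chi_j'-\gamma\sigma_r\chi_j)\,dB^0_r .
\]
The integrand is bounded by $K$, so $\E[I_j^2\mid\cF_{T_{j-1}}]\le K2^{-j}$.

Differentiating the Girsanov density of the shifted path $Y+\alpha\chi_j$ gives Bismut's integration by parts formula~\cite{Bis}:
\[
\E[I_jF(Y)]=\frac{d}{d\alpha}\Big|_{\alpha=0}\E F(Y+\alpha\chi_j)\qquad\text{for bounded }F.
\]
Let $\mathcal G_j$ be generated by the path outside the open window. The shift does not move that part of the path. Therefore
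\[
\E[I_j\mid\mathcal G_j]=0,\qquad\E[\omega_jI_jm_t]=\chi_j(t)w_j(t)=\varphi_j(t)\quad\text{on the window}.
\]

\medskip\noindent\textbf{Step 4: Making it safe.}
Clip $I_j$ to $[-R2^{-j/2},R2^{-j/2}]$, subtract the conditional mean given $\mathcal G_j$, and call the result $\hat I_j$. By the Markov property, $\hat I_j$ is $\cF_{T_{j+1}}$-measurable. We have $\E[\omega_j|\hat I_j-I_j|]\le K2^{-3j/2}/R$, with $K$ independent of $R$. Set
\[
W_j=-\omega_j\hat I_j\,\frac{\Gamma_{j+1}}{\bar\Gamma_{j+1}(Y_{T_{j+1}})},\qquad W=\sum_{j\ge1}W_j .
\]
The fraction is $\mathcal G_j$-measurable and has mean one given $\cF_{T_{j+1}}$. The first property gives $\E[sW_j]=0$, and $\E[m_tW_j]=0$ for $t$ outside the window. Inside the window, the second property gives $\E[(s-m_t)W_j]=\E[\omega_j\hat I_jm_t]$, which is within $K2^{-3j/2}/R$ of $\varphi_j(t)$. Each $t$ lies in at most two windows, so a large $R$ gives the required accuracy.

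It remains to check that $W$ is safe. We have $|W_j|\le K2^{-j/2}\omega_j\Gamma_{j+1}$. Summing over those $j$ with $2^{-(j+1)/2}\le|Y_1|$ shows $|W|\le K\min(1,|Y_1|)$. Define $W^t$ by dropping the terms with $T_{j+3}>t$, and replacing $\Gamma_{j+1}$ by $\Gamma_{j+1}^t$ in the others. The dropped terms have total $L^2$ norm at most $K\tau$, and their sum is bounded by $K\sqrt\tau$. The remaining error is at most
\[
K\sqrt\tau\sum_jx_j\,\omega_j\,\mathbf 1\{\Gamma_{j+1}\ne\Gamma^t_{j+1}\}.
\]
The $x_j$ form a geometric sequence. By \eqref{eq:cut}, this error has $L^2$ norm at most $K\tau\sum_jx_j^2e^{-cx_j}\le K\tau$. The displayed sum is at most a constant times the largest $x_j$ whose event occurs. By \eqref{eq:cut} again, it has an exponential tail, uniformly in $t$. \qed

\subsection{Proof of Proposition~\ref{prop:policy}}\label{sec:ppolicy}

We choose a small constant $\kappa$, then $\delta\ll\kappa$, and then $\varepsilon_0$ and $c_0$. The constants $c,C$ and those in $O(\cdot)$ are independent of these choices. The constants $K$ and $c'$ may depend on $\kappa$ and $\delta$.

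\medskip\noindent\textbf{Step 1: The slack in continuous time.}
For a policy, let $\beta(t)=\frac{d}{dt}\E[sB_t]$, and define the quadratic form
\[
\cS_t(\lambda,\mu)=\int_t^1\big(\lambda^2+2\lambda\mu\beta+\mu^2(2\rho\beta-\rho^2)\big)\,dr-\E\big(\lambda(s-M_t)+\mu(z-Z_t)\big)^2 .
\]
Write it as $A(\lambda+\rho\mu)^2-2U\mu(\lambda+\rho\mu)+V\mu^2$, with all coefficients evaluated at $t$. Comparing coefficients gives
\begin{equation}\label{eq:AU}
A(t)=\E M_t^2-t,\qquad U(t)=\rho(t)A(t)-\E[s(B_1-B_t)]+\E[(s-M_t)z].
\end{equation}
Put $N=z-\int_0^1\rho\,dM$ and $N_t=\E[N\mid\cF_t]$. We claim that
\begin{equation}\label{eq:V}
V(t)=2\int_t^1\gamma U\,dr-\E(N-N_t)^2 .
\end{equation}
Indeed, $V(t)=\cS_t(-\rho(t),1)$. Writing $\rho_r=\rho(r)$, we find that $V(t)+\E(N-N_t)^2$ equals
\[
\int_t^1(\rho_t-\rho_r)(\rho_t+\rho_r-2\beta(r))\,dr-\E\int_t^1(\rho_r-\rho_t)^2\,d[M]_r-2\E\int_t^1(\rho_r-\rho_t)\,d[M,N]_r .
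\]
Every integrand vanishes at $r=t$, so only $\rho_t$ contributes to the derivative in $t$. That derivative is $-2\gamma(t)U(t)$. The expression tends to zero as $t\to1$, which proves \eqref{eq:V}.

\medskip\noindent\textbf{Step 2: A tilted policy.}
Let $\xi$ be a fair sign independent of $Y$, and let $\cF_t=\sigma(\xi,Y_r:r\le t)$. Put $\psi(y)=m(\frac12,y)^2-\frac12$ and $\zeta=\sqrt{\delta\varepsilon}$. We take $\varepsilon\le\delta$, so that $\varepsilon\le\zeta$. Let $\Et$ denote expectation under the density
\[
D=\big(1+\varepsilon\psi(Y_{1/2})\big)\big(1+\zeta\xi m_{1/2}\big).
\]
By (P2) and symmetry, $\E[D\mid\xi]=1$. Put $D_t(y)=\E[D\mid\xi,Y_t=y]$ for $t\le\frac12$. By (P1), $D_t-1$ and $\partial_yD_t$ are $O(\zeta)$. Under the new law,
\[
B_t=B^0_t-\int_0^{t\wedge1/2}\partial_y\log D_r(Y_r)\,dr
\]
is a Brownian motion independent of $\xi$, and $Y$ is a strong solution driven by $(\xi,B)$. Consider the policy with seed $\xi$ given by $s=\sign(Y_1)$ and $z_0=Y_1-B_1$. From now on $M,Z,\beta,A,U,V,N$ refer to the new law, while $\E$ refers to the old one until Step 6.

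For $t\ge\frac12$ we have $M_t=m_t$ and $\beta(t)=\Et\sigma_t\le2\rho(t)$. For $t<\frac12$, $M_t=m_t+O(\zeta)$ is a $C$-Lipschitz function of $Y_t$. Hence $|\beta(t)|\le C\sqrt\tau$ for all $t$. Also, $z_0-\int_0^1\gamma m_r\,dr$ is $O(\zeta)$ and $\cF_{1/2}$-measurable. Since $\int_0^1\rho\,dM=\int_0^1\gamma M_r\,dr-\rho(0)M_0$,
\begin{equation}\label{eq:N0}
z_0-\int_0^1\rho\,dM\ \text{ is }O(\zeta)\text{ and }\cF_{1/2}\text{-measurable}.
\end{equation}

\medskip\noindent\textbf{Step 3: The entry $A$.}
We show that
\begin{equation}\label{eq:A}
A(t)\ge c\varepsilon\tau\ \text{ on }[\tfrac14,1),\qquad A(t)\ge c\delta\varepsilon\ \text{ on }[0,\tfrac14].
\end{equation}
Let $t\ge\frac12$, and put $F(r,y)=\E[1-m_t^2\mid Y_r=y]$ for $\frac12\le r\le t$. By (D2), $F$ is nonincreasing in $|y|$. Also $\E F(r,Y_r)=\tau$ and $\Pb(|Y_r|\le4)\ge\frac34$. So $F(r,y)\le2\tau$ for $|y|\ge4$. Start $Y$ from $y_0\ge8$ at time $\frac12$, and stop it at level $y_0/2$ or at time $t$. By (D1) and (D3),
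\[
F(\tfrac12,y_0)\le4\tau\Psi(y_0/2)+4\Psi\big(y_0/(2\sqrt\tau)\big)\le\tau/2
\]
for a large absolute constant $y_0$. Abbreviate $F=F(\frac12,\cdot)$, and let $Y',Y''$ be independent copies of $Y_{1/2}$. Then
\[
A(t)=-\varepsilon\Cov\big(\psi(Y'),F(Y')\big)=\tfrac\varepsilon2\,\E\big[(\psi(Y')-\psi(Y''))(F(Y'')-F(Y'))\big].
\]
The integrand is nonnegative. Restricting to $|Y'|\ge2y_0$ and $|Y''|\le y_0$ gives
\[
A(t)\ge c\varepsilon\,\E\big[F(Y'')-\tfrac\tau2;\ |Y''|\le y_0\big]\ge c\varepsilon\,\E\big[F(Y'')-\tfrac\tau2\big]=c\varepsilon\tau/2 .
\]

Now let $t\le\frac12$ and $M_t'=\Et[s\mid Y_r:r\le t]$. The new law of the path $Y$ alone has density $1+\varepsilon\psi(Y_{1/2})$. By (D2), it is a diffusion with an additional odd, outward drift. The representation in (D1) and the comparison theorem give $|M_t'|\ge|m_t|$. Moreover $M'_t=m_t+O(\varepsilon)$, so
\[
\Et[\xi(M_t-M_t')]=\Et[\xi(s-M_t')]=\zeta\,\Et[m_{1/2}(s-M_t')]=\zeta\big(\tfrac12-t+O(\varepsilon)\big).
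\]
Since $\Et M_t^2=\Et M_t'^2+\Et(M_t-M_t')^2$, we obtain
\[
A(t)\ge\varepsilon\Cov(m_{1/2}^2,m_t^2)+\zeta^2\big(\tfrac12-t+O(\varepsilon)\big)^2 .
\]
The covariance is continuous in $t$. For $t>0$ it is positive, because by (D2) it is the covariance of two nonconstant nondecreasing functions of $|Y_t|$. This proves \eqref{eq:A}.

\medskip\noindent\textbf{Step 4: The entry $U$.}
We show that, for the policy $(s,z_0)$,
\begin{equation}\label{eq:U0}
U(t)=\varepsilon f_1(t)+O(\delta\varepsilon)\mathbf 1_{\{t<1/2\}},
\end{equation}
where $f_1$ is a regular function that does not depend on $\varepsilon$ or $\delta$. For $t\ge\frac12$, equation \eqref{eq:AU} and the identities $\E\sigma_r=\rho(r)$ and $\E\sigma_r^2=1$ give exactly $U=\varepsilon f_1$, with
\[
f_1(t)=\E\Big[\psi(Y_{1/2})\int_t^1\big((\rho(r)-\rho(t))\sigma_r^2-\sigma_r\big)\,dr\Big].
\]
Here $|f_1'|\le\rho+\gamma\tau\le4\sqrt\tau$.

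For $t\le\frac12$, regard $\varepsilon$ and $\zeta$ as independent variables. The density $D$, the martingale $M_t=\E[sD\mid\cF_t]/\E[D\mid\cF_t]$, and the drift $\partial_y\log D_t$ are rational in $(\varepsilon,\zeta)$. Their coefficients are bounded continuous processes, and their denominators are close to $1$. So $U(t)$ is smooth in $(\varepsilon,\zeta)$ near the origin, with derivatives that are bounded and continuous in $t$. It vanishes at the origin. It is even in $\zeta$, as one sees by replacing $\xi$ with $-\xi$. Taylor's formula gives \eqref{eq:U0}. The same argument and (P4) give
\begin{equation}\label{eq:energy}
\Et[sB_1]=\mathsf P_*+O(\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 5: Correcting $U$.}
Let $f_0$ be zero on $[0,\frac14]$, equal to $\tau^{3/2}$ on $[\frac12,1]$, and linear in between. Apply Lemma~\ref{lem:safe} to $\varphi=\kappa f_0-f_1$ to obtain $W$, and set
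\[
z=z_0+\varepsilon W+\alpha W_0,\qquad|\alpha|\le C_1\delta\varepsilon .
\]
The number $\alpha$ and the absolute constant $C_1$ are chosen in Step 6. The spin $s$ is unchanged, and so are $A$ and $\beta$.

Subtracting $W^t$ from $W$ and using Cauchy--Schwarz, we get
\[
\big|\Et[(s-M_t)W]-\E[(s-m_t)W]\big|\le K\zeta\tau^{3/2}.
\]
In the same way, $\Et[(s-M_t)W_0]=O(\tau^{3/2})$. For small $\varepsilon$, equations \eqref{eq:AU}, \eqref{eq:U0} and \eqref{eq:N0} and the safety of $W$ and $W_0$ give
\[
U(t)=\varepsilon\kappa f_0(t)+O(\delta\varepsilon\tau^{3/2}),\qquad\Et(N-N_t)^2\le C\zeta^2\mathbf 1_{\{t<1/2\}}+K\varepsilon^2\tau^2\le C\delta\varepsilon\tau^2 .
\]
By the two-sided bound on $\rho$, there is an absolute $c_1>0$ with $\int_t^{1-c_1\tau}\gamma\ge c\sqrt\tau$. Hence $\int_t^1\gamma f_0\ge c\tau^2$. Since $\delta\ll\kappa$, equation \eqref{eq:V} gives $V(t)\ge c\kappa\varepsilon\tau^2$.

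On $[\frac14,1)$ we now have $AV\ge c\kappa\varepsilon^2\tau^3$ and $U^2\le C\kappa^2\varepsilon^2\tau^3$. On $[0,\frac14]$ we have $AV\ge c\kappa\delta\varepsilon^2$ and $U^2\le C\delta^2\varepsilon^2$. Choosing $\kappa$ and then $\delta$ small gives $U^2\le AV/4$ everywhere. As $\rho\le2\sqrt\tau$, it follows that
\begin{equation}\label{eq:slack}
\cS_t(\lambda,\mu)\ge\tfrac12\big(A(\lambda+\rho\mu)^2+V\mu^2\big)\ge c'\varepsilon(\tau\lambda^2+\tau^2\mu^2).
\end{equation}
In particular, $\cS_0(0,1)\ge c\kappa\varepsilon$.

\medskip\noindent\textbf{Step 6: Discretization and balance.}
Enlarge the seed so that the spin is \emph{frozen} with probability $\pi\in[0,2/L^2]$. A frozen spin has $s=\xi$ and $z=\xi L$. Otherwise we use the policy of Step 5. Now let $\E$ refer to this mixture. Its form $\cS_t$ is at least $1-\pi$ times the previous one, minus $C\pi\tau^2\mu^2$.

For the mixture, $a_ib_i=\int_{t_{i-1}}^{t_i}\beta$ and $b_i^2\ge2\rho(t_i)a_ib_i-\rho(t_i)^2a_i^2$. On $[t_{i-1},t_i]$ we have $|\rho-\rho(t_i)|\le C\eta\sqrt{\tau_i}$ and $|\beta|\le C\sqrt{\tau_i}$. The interval $[t_{j-1},t_j]$, which is missing from $\sum_{i>j}$, has length $\eta\tau_{j-1}$. Hence
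\begin{equation}\label{eq:disc}
(\lambda,\mu)S_j(\lambda,\mu)^\top\ge\cS_{t_{j-1}}(\lambda,\mu)-C\eta(\tau_j\lambda^2+\tau_j^2\mu^2).
\end{equation}
With \eqref{eq:slack}, this gives (Slack) for $\eta=c_0\varepsilon$ and large $L$, for all permitted $\alpha$ and $\pi$.

We choose $\alpha$ and $\pi$ to obtain (Balance). The identity $\E s^2=\sum a_j^2$ is automatic. Next, $M_0$ and $Z_0$ are $O(\zeta)$ for the unfrozen policy. So at $\alpha=0$, equation \eqref{eq:AU} gives
\[
\Delta:=\Et[sz]-\Et[sB_1]=U(0)-\rho(0)A(0)+\Et[M_0Z_0]=O(\delta\varepsilon).
\]
The condition $\E[sz]=\sum a_jb_j$ reads $(1-\pi)(\Delta+\alpha\Et\Gamma_0)+\pi L=0$. For $L\ge2/(\delta\varepsilon)$, it defines a continuous function $\alpha(\pi)$ with $|\alpha(\pi)|\le C_1\delta\varepsilon$, where $C_1$ is absolute. At $\pi=0$, \eqref{eq:disc} with $j=1$ gives
\[
\sum b_j^2-\E z^2\ge c\kappa\varepsilon-C\eta-\E Z_0^2>0 .
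\]
At $\pi=2/L^2$ we have $\E z^2\ge2$, while $\sum b_j^2\le1$. Some intermediate $\pi$ therefore gives $\E z^2=\sum b_j^2$.

For (Regularity), we have $\sum_{i>j}b_i^2\le\int_{t_j}^1\beta^2\le C\tau_j^2$. The bound on $z-Z_{t_j}$ follows from $\rho\le2\sqrt\tau$ and the safety of $W$ and $W_0$. Here we use that $D\le2$ and that conditional expectation contracts the $\psi_1$ norm.

For (Stability), an unfrozen spin has $h=Y_1+\varepsilon W+\alpha W_0$. Thus $sh\ge|Y_1|/2$ for small $\varepsilon$, and Lemma~\ref{lem:parisi} applies. A frozen spin has $sh=L+\xi B_1$, which exceeds $1$ except with probability at most $e^{-L^2/4}$. Finally, (Balance) and \eqref{eq:energy} give $\E[sh]=2\E[sB_1]\ge2\mathsf P_*-C\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:queries}}\label{sec:pqueries}

By (Balance), $S_j=\E X_{j-1}X_{j-1}^\top-\sum_{i\le j}v_iv_i^\top$. Put
\[
R_j^-=X_{j-1}-\sum_{i<j}v_iq_i,\qquad R_j=R_j^--v_jq_j .
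\]
Suppose inductively that $q_1,\dots,q_{j-1}$ are orthonormal and that $\E[Xq_i]=v_i$ for $i<j$. Then $R_j^-$ is orthogonal to them and has second moment matrix $\Sigma_j$. Since $S_j\succ0$, the square root in \eqref{eq:q} is real. That formula makes $q_j$ a unit vector orthogonal to the earlier ones, with $\E[Xq_j]=\E[R_j^-q_j]=v_j$. This closes the induction. It also shows that $R_j$ has second moment matrix $S_j$, and that $(e_j,e_j')$ has second moment matrix $\sum_{i>j}v_iv_i^\top$.

The triples $(\Sigma_j^{-1/2}R_j^-,\xi_j)$ and $(S_j^{-1/2}R_j,q_j)$ are both orthonormal in $L^2$, and the second is a linear image of the first. The linear map is therefore orthogonal, and the triples have the same Euclidean norm pointwise. For $j\ge2$ we have $R_j^-=R_{j-1}+X_{j-1}-X_{j-2}$, and hence $\Sigma_j\succeq S_{j-1}$. So
\[
\big|(S_j^{-1/2}R_j,q_j)\big|\le\big|S_{j-1}^{-1/2}R_{j-1}\big|+\big|S_{j-1}^{-1/2}(X_{j-1}-X_{j-2})\big|+1 .
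\]
By (Slack) and (Regularity), the middle term has $\psi_1$ norm at most $C_\varepsilon/\sqrt{\tau_j}$. For $j=1$ the left side is at most $C_\varepsilon L$. Summing a geometric series bounds the $\psi_1$ norm of the left side by $C_\varepsilon L/\sqrt{\tau_j}$.

The diagonal entries of $S_j$ are at most $\tau_j$ and $C\tau_j^2$. Since $(e_j,e_j')^\top=R_j+X-X_{j-1}$, the bounds on $e_j$ and $e'_j$ follow. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

By Lemma~\ref{lem:gauss}, the coordinates of Algorithm~\ref{alg} are exact i.i.d.\ copies of the scalar variables. For the analysis, redefine
\[
a_{k+1}=\sqrt{\tau_k},\qquad b_{k+1}=0,\qquad\q_{k+1}=\be_k/\sqrt{\tau_k}.
\]
Make one more query, in the direction $\q_{k+1}$, and let $\g_{k+1}$ be its Gaussian vector. Then $\s=\sum_{j\le k+1}a_j\q_j$. Define
\[
\h'=\sum_{j\le k+1}(a_j\g_j+b_j\q_j).
\]
In each coordinate, $h-h'=B_1-B_{t_k}-\sqrt{\tau_k}\,g_{k+1}+e_k'$. So Lemma~\ref{lem:queries} gives both bounds on $\h-\h'$.

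Note that $k=O_\varepsilon(\log n)$, so sums over queries cost only logarithmic factors. By Lemma~\ref{lem:queries},
\[
\|\q_l\|_\infty\prec\tau_l^{-1/2},\qquad\|\be_l\|_\infty\prec1,\qquad\|\g_l\|_\infty\prec1 .
\]
The tails are exponential, so these bounds fail with probability $n^{-\omega(1)}$, and truncating at these levels changes all means by $n^{-\omega(1)}$. For $l\le j$, the truncated product $q_lq_j$ has variance $\prec1/\tau_l$ and size $\prec(\tau_l\tau_j)^{-1/2}$. For $l\le k$, the product $g_le_l$ has mean $b_l$, and after truncation it has variance $\prec\tau_l$ and size $\prec1$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|\ip{\q_l}{\q_j}-\delta_{lj}|\le\varrho_l:=\frac{(\log n)^C}{\sqrt{n\tau_l}}\quad(l\le j),\qquad\ip{\g_l}{\be_l}-b_l\prec\sqrt{\tau_l/n},
\end{equation}
again outside an event of probability $n^{-\omega(1)}$. We choose $C_0$ so large that $k\varrho_{k+1}\to0$.

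Write $\q_j=\sum_{l\le j}T_{lj}\qh_l$. The Gram--Schmidt recursion is
\[
T_{ll}T_{lj}=\ip{\q_l}{\q_j}-\sum_{i<l}T_{il}T_{ij}.
\]
Induction on $l$ gives $|T_{lj}-\delta_{lj}|\le2\varrho_l$, because the sum is at most $4k\varrho_l^2=o(\varrho_l)$. A second induction gives
\[
\|\qh_l\|_\infty\prec\tau_l^{-1/2},\qquad\|\qh_l-\q_l\|_\infty\prec n^{-1/2}\tau_l^{-1}.
\]
The coefficients of $\s$ are $\hat a_l=\sum_{j\ge l}T_{lj}a_j$. Since $a_j\le C\sqrt{\tau_l}$ for $j\ge l$, we have $\hat a_l-a_l\prec n^{-1/2}$.

Now consider $\hat b_l$ in \eqref{eq:field}. The variables $\vartheta_l$ and $\ip{\g_j}{\qh_l}$, for $j\ge l$, are Gaussian with variance $O(1/n)$. So the last two terms of $\hat b_l$ are $\prec\sqrt{\tau_l/n}$. The first term is zero for $l=k+1$. For $l\le k$ we have $P_l^\perp\s=P_l^\perp\be_l$, so it equals $\ip{\g_l}{\be_l}-\ip{P_l\g_l}{\be_l}$. Here $\|P_l\g_l\|\prec n^{-1/2}$ and $\|\be_l\|\prec\sqrt{\tau_l}$. With \eqref{eq:bern}, this gives $\hat b_l-b_l\prec\sqrt{\tau_l/n}$.

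Finally,
\[
\J\s-\h'=\sum_l\Big((\hat a_l-a_l)\g_l+(\hat b_l-b_l)\qh_l+b_l(\qh_l-\q_l)\Big).
\]
Since $|b_l|\le C\tau_l$, every term is $\prec n^{-1/2}$ in the maximum norm. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pupper}

Use Proposition~\ref{prop:policy} with $L=\log n$ and with a small absolute multiple of $\varepsilon$. By (Stability), w.h.p.\ $s_ih_i>0$ for all $i$. By Proposition~\ref{prop:finite}, w.h.p.
\[
\|\J\s-\h\|_\infty\le r:=(\log n)^{C_2}\sqrt{\tau_k}
\]
for an absolute constant $C_2$. We choose $k$ in two cases.

If $u<n^{-1/3}$, take the first $k$ with $\tau_k\le u(\log n)^{-2C_2-1}$. An unstable spin has $s_ih_i\le r$. These events are independent, and each has probability $o(u)$ by (Stability). Since $nu\to\infty$, w.h.p.\ at most $un$ of them occur.

If $u\ge n^{-1/3}$, take the first $k$ with $\tau_k\le cu^2$, for a small $c$. W.h.p.\ every unstable spin has $s_ih_i'\le\tau_k^{1/4}$. By (Stability) and Chebyshev's inequality, this event has probability at most
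\[
\Pb\big(sh\le2\tau_k^{1/4}\big)+\Pb\big(|h-h'|>\tau_k^{1/4}\big)\le C\sqrt{\tau_k}\le u/2 .
\]
Again, w.h.p.\ at most $un$ of these independent events occur.

In both cases $k\le C\varepsilon^{-1}\log(1/u)$. The lower bound on $u$ ensures the hypothesis of Proposition~\ref{prop:finite}. Also $\tau_k\le u$, so $\min_is_i(\J\s)_i\ge-r$ gives the second claim. By Chebyshev's inequality, w.h.p.
\[
\ip{\s}{\J\s}=\E[sh']+o(1)\ge\E[sh]-C\sqrt{\tau_k}-o(1)\ge2\mathsf P_*-2\varepsilon ,
\]
where the last step uses (Stability) and $u\le\varepsilon$. This is the energy bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:plower}

The symbols $a_j,b_j,\tau_j,\beta_j$ are redefined in this proof. We follow the density at zero of the final field, as predicted after each round, and show that it cannot fall quickly. Put $\varrho=n^{-1/5}\le u^4$ and $\Lambda=\sqrt{2\log(1/u)}$. Taking $C_*$ large makes $u$ as small as we need.

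\medskip\noindent\textbf{Step 1: Reduction to averages.}
Treat the output as a query in an extra round $k+1$. Orthonormalize the queries, and pad each round to $\lceil\sqrt n\rceil$ new directions. Let $\bQ_j$ hold the directions of round $j$ as columns, and let $\bG_j$ hold their Gaussian vectors from Lemma~\ref{lem:gauss}. The total number of columns is $D\le n^{0.51}$.

Write $\s=\sum_j\bQ_ja_j$ and $b_j=\bG_j^\top\s/n$. Then $|a|=1$, and w.h.p.\ $|b|\le2$. By \eqref{eq:field}, $\hat b-b$ is the image of $a$ under a symmetric $D\times D$ matrix with independent centered Gaussian entries of variance $O(1/n)$. W.h.p.\ this matrix has norm $O(\sqrt{D/n})=o(\varrho)$.

Round all entries of $a$ and $b$ to multiples of $1/n$, keeping the same names. Set $\tau_j=\sum_{i>j}|a_i|^2$ and $\beta_j^2=\sum_{i>j}|b_i|^2$. For $0\le j\le k$, set
\[
\x_j=\sum_{i\le j+1}\bQ_ia_i,\qquad\h_j=\sum_{i\le j}\bG_ia_i+\sum_{i\le j+1}\bQ_ib_i .
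\]
Then, w.h.p.,
\begin{equation}\label{eq:pred}
\|\s-\x_j\|\le\sqrt{\tau_{j+1}}+\varrho,\qquad\Big\|\J\s-\h_j-\sum_{i>j}\bG_ia_i\Big\|\le\beta_{j+1}+\varrho .
\end{equation}
Let $\ell\le k$ be the last index with $\tau_\ell\ge u$.

For a fixed value of $(a,b)$, the vectors $\x_j$ and $\h_j$ are determined by the first $j$ rounds, and $(\bG_i)_{i>j}$ is independent of those rounds. Below we use $O(k)$ coordinate averages of functions of $\x_j$, $\h_j$ and one linear combination of the later Gaussians. Conditionally, each is an average of independent sub-Gaussian terms of scale at most $Cu^{-1/2}$. It is therefore within $u^3$ of its conditional mean, except with probability $2\exp(-cnu^7)\le2\exp(-cn^{0.65})$. There are at most $(5n)^{2D}$ values of $(a,b)$. By a union bound, w.h.p.\ all these estimates hold for the realized value. We refer to them as \emph{averaging}.

\medskip\noindent\textbf{Step 2: The future reaction is small.}
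Let $\hat\s$ be either $\sign(\x_j)$ or $\sign(\h_j)$, and let $p$ be the fraction of coordinates where it differs from $\s$. Assume $\beta_j>0$ and put $\g=\sum_{i>j}\bG_ib_i/\beta_j$. Then $\ip{\s}{\g}\ge\beta_j-\varrho$. Averaging gives $|\ip{\hat\s}{\g}|\le u$ and $\avg(|\g|-\Lambda)_+\le2u$. Hence
\begin{equation}\label{eq:level}
\beta_j\le\ip{\s-\hat\s}{\g}+2u\le2\Lambda p+6u .
\end{equation}

For $j\le\ell$, let $\phi_j$ be the density of $\mathcal N(0,\tau_j)$, and let $F_j(x)=1-2\Psi(x/\sqrt{\tau_j})$. Define
\[
\nu_j=\avg\phi_j(\h_j),\qquad d_j=\|\s-F_j(\h_j)\|,\qquad\Xi_j=\sqrt{\nu_j}+d_j\tau_j^{-1/4}+u^{1/4}.
\]
The choice $\hat\s=\sign(\h_j)$ has $p\le d_j^2$. By \eqref{eq:pred}, the choice $\hat\s=\sign(\x_j)$ has $p\le4\tau_j$. The smaller of the two is at most $2d_j\sqrt{\tau_j}$. So \eqref{eq:level} gives
\begin{equation}\label{eq:beta}
\tau_j^{-3/4}\beta_j\le C\Lambda\,\Xi_j\qquad(j\le\ell).
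\end{equation}

\medskip\noindent\textbf{Step 3: One round.}
Let $j<\ell$ and $\tilde\h=\h_j+\bG_{j+1}a_{j+1}$. Then $\|\h_{j+1}-\tilde\h\|\le\beta_{j+1}$. Gaussian convolution with variance $|a_{j+1}|^2$ maps $\phi_{j+1}$ to $\phi_j$, and $F_{j+1}$ to $F_j$. Also $1-F_j^2\le C\sqrt{\tau_j}\,\phi_j$. Averaging gives
\[
\avg\phi_{j+1}(\tilde\h)\ge\nu_j-u^3,\qquad\|F_{j+1}(\tilde\h)-F_j(\h_j)\|^2\le C\sqrt{\tau_j}\,\nu_j+u^3 .
\]
The functions $\sqrt{\phi_{j+1}}$ and $F_{j+1}$ have Lipschitz constants at most $C\tau_{j+1}^{-3/4}$ and $\tau_{j+1}^{-1/2}$. By the triangle inequality,
\begin{align*}
\sqrt{\nu_j}&\le\sqrt{\nu_{j+1}}+C\tau_{j+1}^{-3/4}\beta_{j+1}+u,\\
d_j&\le d_{j+1}+\tau_{j+1}^{-1/2}\beta_{j+1}+C\tau_j^{1/4}\sqrt{\nu_j}+u .
\end{align*}
Using $\tau_j\ge\tau_{j+1}\ge u$ and \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:round}
\Xi_j\le C\Lambda\,\Xi_{j+1}.
\end{equation}

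\medskip\noindent\textbf{Step 4: The two ends.}
Since $\tau_0=1+o(1)$ and $\|\h_0\|\le3$, we have $\Xi_0\ge\sqrt{\nu_0}\ge c$.

Suppose that at most $un$ spins satisfy $s_i(\J\s)_i<-u$. Let $\hat\s=\sign(\x_\ell)$. Since $\tau_{\ell+1}<u$, it differs from $\s$ on at most $4un$ coordinates. So \eqref{eq:level} gives $\beta_{\ell+1}\le\beta_\ell\le C\Lambda u$. Put
\[
\bw=\hat\s\,\h_\ell/\sqrt{\tau_\ell},\qquad\g=\sum_{i>\ell}\bG_ia_i/\sqrt{\tau_\ell}.
\]
At a coordinate with $w_i+\hat s_ig_i<-1/\Lambda$, at least one of the following holds:
\[
s_i\ne\hat s_i,\qquad s_i(\J\s)_i<-u,\qquad\big|(\J\s-\h_\ell-\sqrt{\tau_\ell}\,\g)_i\big|\ge\sqrt u/(2\Lambda).
\]
By \eqref{eq:pred} and Chebyshev's inequality, the last case covers a fraction at most $C\Lambda^4u$. Averaging therefore gives $\avg\Psi(\bw+1/\Lambda)\le C\Lambda^4u$.

For $w\le\Lambda$ we have $\phi(w)+\Psi(w)\le C\Lambda\Psi(w+1/\Lambda)$. For $w>\Lambda$ the left side is at most $u$. Hence $\avg(\phi(\bw)+\Psi(\bw))\le C\Lambda^5u$. Now
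\[
\sqrt{\tau_\ell}\,\nu_\ell=\avg\phi(\bw),\qquad d_\ell\le\|\s-\hat\s\|+2\|\Psi(\bw)\|.
\]
As $\tau_\ell\ge u$, it follows that $\Xi_\ell\le C\Lambda^{5/2}u^{1/4}$.

Combining the two ends with \eqref{eq:round} gives $1\le(C\Lambda)^{k+3}u^{1/4}$. This says that
\[
\tfrac14C_*k\log k\le(k+3)\log\big(C\sqrt{2C_*k\log k}\big).
\]
If $C_*$ is a large enough absolute constant, this fails for every $k\ge2$. The contradiction proves the theorem. \qed

\end{document}
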